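# Sharp smoothness thresholds for the NMF of truncated graphons

Claude

*Autonomous unpublished manuscript*

## Abstract

Is the best rank-$K$ approximation of a graphon a Degree-Corrected Mixed-Membership (DCMM) model with $K$ communities? Equivalently, does it factor as $ZPZ'$ with $Z,P$ non-negative and $P$ of size $K\times K$? Known spectral conditions require the non-Perron eigenvalues to be of order $1/K$ relative to the Perron root, so for a fixed graphon they fail as $K$ grows. We show that the factorization exists nevertheless. For a positive, universal graphon with $\alpha$ derivatives on a $d$-dimensional latent space, it exists for all large $K$ if $\alpha>3d/2$, and for infinitely many $K$ if $\alpha>d$. If $\alpha>d/2$, it exists for all large $K$ at which at most half of the retained eigenvalues are negative. None of the three exponents can be lowered. For positive semi-definite graphons, any $\alpha>0$ suffices.

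## 1 Introduction

Fix $d\ge1$, let $\mathcal X=[0,1]^d$, and let $f:\mathcal X^2\to[0,1]$ be a continuous symmetric function (a *graphon*). Let $|\lambda_1|\ge|\lambda_2|\ge\dots$ be the nonzero eigenvalues of its integral operator, with ties broken arbitrarily, and let $\xi_1,\xi_2,\dots$ be orthonormal eigenfunctions. The best rank-$K$ approximation of $f$ is
$$f_K(x,\tilde x)=\sum_{k\le K}\lambda_k\xi_k(x)\xi_k(\tilde x).$$
We study the following Non-negative Matrix Factorization (NMF) problem.
$$\text{When is } f_K(x,\tilde x)=z(x)'Pz(\tilde x)\text{ for non-negative } z:\mathcal X\to\mathbb R^K\text{ and }P\in\mathbb R^{K,K}?\tag{1.1}$$

**Definition 1.1** *We call $f_K$ solvable if such a pair $(z,P)$ exists. We say it has non-negative rank $K$ if $f_K(x,\tilde x)=z(x)'\tilde z(\tilde x)$ for non-negative $z,\tilde z:\mathcal X\to\mathbb R^K$. The same terms apply to rank-$K$ matrices.*

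Throughout, $m$ is the number of negative values among $\lambda_1,\dots,\lambda_K$.

### 1.1 Graphon models and the DCMM model

In a graphon model, the nodes have independent uniform positions $x_1,\dots,x_n\in\mathcal X$, and the matrix of edge probabilities is $\Omega_n=(f(x_i,x_j))$. It is common to replace $\Omega_n$ by a spectral truncation (e.g., [2]).

In a DCMM model [7], the matrix is $\Theta\Pi P\Pi'\Theta$. Here $\Theta$ is a positive diagonal matrix of degree parameters, the rows of $\Pi\in\mathbb R^{n,K}$ are membership weights, and $P$ is non-negative. Normalizing the rows of $Z$ shows that a positive rank-$K$ matrix is a $K$-community DCMM model exactly when it is solvable [6].

**Definition 1.2** *A graphon $f$ is $\alpha$-regular if it is strictly positive, belongs to the Hölder class $C^\alpha(\mathcal X^2)$, and is universal, meaning that the functions $f(\cdot,\tilde x)$ span a dense subspace of $C(\mathcal X)$.*

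Universality is the usual non-degeneracy condition for kernels [12], used here without assuming definiteness.

*Example 1.* The graphons $e^{-\|x-\tilde x\|^2}$ and $e^{-\|x-\tilde x\|}$ are positive semi-definite and $1$-regular.

*Example 2.* For symmetric invertible $J$ and small $c>0$, the graphon $c\exp(x'J\tilde x)$ is $\alpha$-regular for all $\alpha$.

### 1.2 Why do existing results not apply?

Jin [6] lists low-rank approximations of graphons among his three examples of rank-$K$ models. He proves that a non-negative irreducible rank-$K$ matrix with $m\le K/2$ is solvable if
$$\sum_{k=2}^K|\lambda_k|\xi_k^2(i)\le\lambda_1\xi_1^2(i)/(K-1)\qquad\text{for all } i.\tag{1.2}$$
For $m>K/2$ the constant is smaller; see [8, Section 3] for later work on that case. A degree-normalized version is [9, Theorem 1.1]. Kokol Bukovšek and Šmigoc [11, Theorem 3.1] obtain solvability after increasing the Perron root sufficiently.

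These are weak-signal results. Summing (1.2) over $i$ gives $|\lambda_2|\le\lambda_1/(K-1)$, which fails for every $K>1+\lambda_1/|\lambda_2|$. Since the constant in (1.2) is sharp, one might expect accurate truncations to leave the DCMM family.

Gillis and Kumar [3] show that, under an irreducibility condition, a truncated SVD of a non-negative matrix has a factorization with *one* non-negative factor. We know of no earlier result on (1.1) as $K\to\infty$, even for the non-negative rank.

### 1.3 Results and contributions

For every $\alpha$-regular graphon we prove the following.

| Conclusion | Holds if | Can fail if |
|---|---|---|
| $f_K$ is solvable for all large $K$ | $\alpha>3d/2$ | $\alpha<3d/2$ |
| $f_K$ is solvable for infinitely many $K$ | $\alpha>d$ | $\alpha<d$ |
| $f_K$ is solvable for all large $K$ with $m\le K/2$ | $\alpha>d/2$ | $\alpha<d/2$ |
| $f_K$ has non-negative rank $K$ for all large $K$ | $\alpha>d/2$ | $\alpha<d/2$ |
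| For positive semi-definite $f$, $f_K$ is solvable for all large $K$ | $\alpha>0$ | |

Our first contribution is an exact factorization with no smallness condition on $|\lambda_2|/\lambda_1$. It also holds for the finite matrices $\Omega_n$, simultaneously for all $K$ from a constant up to the rank (Section 3). Our second contribution is to find the price of negative eigenvalues: they raise the required smoothness by exactly $d$ derivatives over what ordinary NMF needs.

**Notations.** A prime denotes transpose, $\|\cdot\|$ is the Euclidean or $L^2$ norm, and $|x-\tilde x|$ is the max-norm distance on $\mathcal X$. A function is in $C^\alpha$ if its derivatives of order $r=\lceil\alpha\rceil-1$ are $(\alpha-r)$-Hölder. We write $V_K=\mathrm{span}\{\xi_1,\dots,\xi_K\}$. The constants $C,c>0$ may change between occurrences and never depend on $K$ or $n$.

## 2 Main results on NMF

All proofs are in the supplement. The first theorem trades smoothness against the number $K-m$ of positive eigenvalues.

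**Theorem 2.1** *Fix $0\le\gamma<1$ and $\alpha>(3/2-\gamma)d$, and let $f$ be $\alpha$-regular. There is a $K_0$ such that $f_K$ is solvable whenever $K\ge K_0$ and $K-m\ge K^\gamma$.*

Since $\lambda_1>0$ by the Perron–Jentzsch theorem, the case $\gamma=0$ places no condition on $m$. The exponent is optimal for every $\gamma$.

**Theorem 2.2** *Fix $0\le\gamma<1$ and $0<\alpha<(3/2-\gamma)d$. There is an $\alpha$-regular $f$, with distinct $|\lambda_k|$ and $1/4\le f_K\le3/4$ for all $K$, such that for infinitely many $K$ we have $K-m\ge K^\gamma$ and $f_K$ is not solvable.*

The idea behind Theorem 2.1 is as follows. We need $K$ vectors whose cone contains the spectral embedding of $\mathcal X$ and whose pairwise indefinite inner products are non-negative. A partition of unity handles the strong part of the signal with a bounded number $M$ of vectors. The remainder fits in a simplex that is attached to one of them. This uses more vectors than there are dimensions. We absorb the excess in the last $M$ eigen-directions: their eigenvalues are so small that we can exchange them for the partition of unity while barely changing any inner product.

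### 2.1 The case of $m\le K/2$, and the non-negative rank

**Theorem 2.3** *If $f$ is $\alpha$-regular with $\alpha>d/2$, then for all large $K$,*

*(a) $f_K$ has non-negative rank $K$;*

*(b) $f_K$ is solvable if $m\le K/2$.*

*Conversely, (c) for $0<\alpha<d/2$ there is an $\alpha$-regular $f$ with distinct $|\lambda_k|$ such that, for infinitely many $K$, $m\le K/2$ and $f_K$ takes negative values.*

**Remark 1.** A $4\times4$ matrix whose non-negative rank equals its rank, but which is not solvable, appears in [11, Example 2.3]. By Theorems 2.2 and 2.3, this gap can recur infinitely often along the truncations of one graphon when $d/2<\alpha<3d/2$. It cannot when $\alpha>3d/2$.

### 2.2 The case of $m=0$

**Theorem 2.4** *If $f$ is positive semi-definite and $\alpha$-regular for some $\alpha>0$, then $f_K$ is solvable for all large $K$.*

Even here, universality cannot be replaced by infinite rank.

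**Proposition 2.1** *Let $d=1$ and*
$$f(x,\tilde x)=\tfrac12\Big[1+0.8\cos2\pi(x-\tilde x)+\sum_{k\ge4}2^{-k}\cos2\pi k(x-\tilde x)\Big].$$
*This graphon is positive, analytic and positive semi-definite, and its operator has a four-dimensional null space. No $f_K$ with $K\ge3$ is solvable.*

### 2.3 When we are free to choose $K$

**Theorem 2.5** *(a) If $f$ is $\alpha$-regular with $\alpha>d$, then $f_K$ is solvable for infinitely many $K$.*

*(b) For $0<\alpha<d$ there is an $\alpha$-regular $f$, with distinct $|\lambda_k|$ and $1/4\le f_K\le3/4$ for all $K$, such that only finitely many $f_K$ are solvable.*

## 3 When is a truncated network also a DCMM model

If $f_K$ is solvable, then $(\theta_i\theta_jf_K(x_i,x_j))$ is a DCMM matrix for all positions and all positive degree parameters. In practice one truncates the matrix and not the function. Let $\Omega_{n,K}$ be the best rank-$K$ approximation of $\Omega_n$, and let $m$ now count its negative eigenvalues.

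**Theorem 3.1** *(a) Under the conditions of Theorem 2.1, 2.3(a)–(b) or 2.4, there is a non-random $K_0$ with the following property. Almost surely, for all large $n$, the corresponding conclusion holds for $\Omega_{n,K}$, simultaneously for all $K_0\le K\le\mathrm{rank}(\Omega_n)$.*

*(b) If $|\lambda_1|>\dots>|\lambda_{K+1}|$ and $f_K$ is not solvable, then almost surely $\Omega_{n,K}$ is not solvable for all large $n$.*

By part (a) and the Eckart–Young theorem, if $f$ is $\alpha$-regular with $\alpha>3d/2$, then in this range
$$\min_{Z\in\mathbb R_+^{n,K},\;P\in\mathbb R_+^{K,K}}\|\Omega_n-ZPZ'\|_F=\min_{\mathrm{rank}(B)\le K}\|\Omega_n-B\|_F.\tag{3.3}$$
So restricting from rank-$K$ models to $K$-community DCMM models adds no approximation error. A sparsity factor multiplying $\Omega_n$ changes nothing. By part (b), the counterexamples in Theorems 2.2, 2.3(c) and 2.5(b) persist for finite networks.

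## 4 Discussion

The results of [6] justify the DCMM model for fixed $K$ and weak signals. Ours justify it for fixed signals and large $K$. They concern existence only: the factorization need not have pure nodes or be unique.

Two questions remain open. We have not decided what happens exactly at the critical exponents. We also give no explicit bound on $K_0$, which in our proof depends on how well the range of $f$ approximates a partition of unity.

# Supplement

## A Proof of Theorems 2.1, 2.3(a)–(b), 2.4 and 3.1(a)

Let $\mu$ be either Lebesgue measure $\mu_\infty$ or the empirical measure $\mu_n$, and let $\mathcal S$ be its support. We work on the almost sure event that $\mu_n\to\mu_\infty$ weakly. In this section, $\lambda_k,\xi_k,f_K$ refer to the operator $T_\mu g=\int f(\cdot,\tilde x)g(\tilde x)\,d\mu(\tilde x)$ on $L^2(\mu)$. For $\mu=\mu_n$, the function $f_K$ on $\mathcal S^2$ is the matrix $\Omega_{n,K}$.

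For $x\in\mathcal S$, define the embedding $y(x)$ and the indefinite inner product by
$$y_k(x)=|\lambda_k|^{1/2}\xi_k(x),\qquad [u,v]=\sum_k\mathrm{sign}(\lambda_k)u_kv_k.$$
Let $u_q(x)\in\mathbb R^q$ consist of the first $q$ coordinates of $y(x)$, so that $f_q(x,\tilde x)=[u_q(x),u_q(\tilde x)]$. Let $u_q^+(x)$ and $u_q^-(x)$ be its parts with positive and negative eigenvalues. Consider two conditions, with constants $A,\tau,\kappa>0$.

- **(C1)** For all $N\ge1$ and $x,\tilde x\in\mathcal S$, $\sum_{k\ge N}y_k^2(x)\le AN^{-\tau}$ and $\|y(x)-y(\tilde x)\|\le A|x-\tilde x|^\tau$.
- **(C2)** For all $q,N\ge1$ and each sign, some subspace of dimension less than $N$ is within distance $AN^{-\kappa/2}$ of every $u_q^\pm(x)$.

Under (C1) the eigen-expansion converges uniformly, and $|f-f_q|\le Aq^{-\tau}$ on $\mathcal S^2$. The theorems rest on two lemmas.

**Lemma A.1** *Let $f$ be positive and universal, and fix $A,\tau,\kappa>0$ and $0\le\gamma<1$. There is a $K_0=K_0(f,A,\tau,\kappa,\gamma)$ such that the following holds for $\mu=\mu_\infty$ and for $\mu=\mu_n$ with $n$ large. If (C1)–(C2) hold and $K_0\le K\le\mathrm{rank}(T_\mu)$, then $f_K$ has non-negative rank $K$. Moreover, $f_K$ is solvable if $m=0$, or if $K-m\ge K^\gamma$ and $\kappa+\gamma>1$.*

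**Lemma A.2** *Let $f\in C^\alpha$. Suppose that $0<\kappa<\alpha/d-1/2$, or that $f$ is positive semi-definite and $0<\kappa<\min(\alpha,1)/d$. For $\mu_\infty$, and almost surely for $\mu_n$ with $n$ large,*
$$\sum_{k\ge N}y_k^2(x)\le CN^{-\kappa}\qquad(x\in\mathcal S,\ N\ge1),\tag{A.1}$$
*and (C1)–(C2) hold with this $\kappa$ and non-random $A,\tau$.*

Theorem 2.1 follows by taking $1-\gamma<\kappa<\alpha/d-1/2$. Theorems 2.3(a) and 2.4 follow with any admissible $\kappa$. Theorem 2.3(b) is Theorem 2.1 with $\gamma$ close to $1$, since $K/2\ge K^\gamma$ for large $K$. Taking $\mu=\mu_n$ gives Theorem 3.1(a).

### A.1 Proof of Lemma A.1

Suppose $\mathbb R^q$ has $q_+$ positive and $q_-$ negative coordinates. Given $s>1/2$ and orthonormal bases $(e_k^+)_{k\le q_+}$ and $(e_k^-)_{k\le q_-}$ of the two coordinate subspaces, define the box
$$\mathcal B=\Big\{\sum_kc_k^+e_k^++\sum_kc_k^-e_k^-:\ |c_k^\pm|\le k^{-s}\Big\}.$$
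We first place the embedding in a box, and then the box in a simplex.

**Lemma A.3** *Assume (C1)–(C2) and $1/2<s<(1+\kappa)/2$. There are $C_1\ge1$ and $\tau_1>0$, depending only on $(d,A,\tau,\kappa,s)$, such that for every $q$ the bases can be chosen with*
$$u_q(x)\in C_1\mathcal B,\qquad u_q(x)-u_q(\tilde x)\in C_1|x-\tilde x|^{\tau_1}\mathcal B\qquad(x,\tilde x\in\mathcal S).$$

**Proof of Lemma A.3.** The two signs are treated alike, so consider $u_q^+$. Let $F_N$ be the subspaces in (C2). The sums $F_1+F_2+F_4+\dots+F_{2^{j-1}}$ are nested and have dimension less than $2^j$. Choose an orthonormal basis such that, for each $j$, this sum lies in the span of the basis vectors with index less than $2^j$.

Split the basis into blocks $j=0,1,\dots$ with indices in $[2^j,2^{j+1})$, merging an incomplete last block into the previous one. Block $j$ has dimension $D_j\in[2^j,3\cdot2^j]$. The projection of $u_q^+(x)$ on it has norm at most $C2^{-j\kappa/2}$.

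By (C1), the set $\{u_q^+(x)\}$ contains a $2^{-j(1+\kappa)/2}$-net with at most $C2^{Cj}$ points. A uniform unit vector $e\in\mathbb R^D$ satisfies $\mathbb P(|e'v|>t\|v\|/\sqrt D)\le2e^{-t^2/2}$. Rotate block $j$ at random, and take a union bound over the net and the $D_j$ basis vectors with $t=C\sqrt{j+1}$. For some rotation, every coordinate in the block is at most $C\sqrt{j+1}\,2^{-j(1+\kappa)/2}$ in absolute value. This holds on the net, and hence on the whole set.

Fix $s<s_1<(1+\kappa)/2$. Coordinate $k$ of $u_q^+(x)$ is now at most $Ck^{-s_1}$. Coordinate $k$ of a difference is at most
$$\min\{2Ck^{-s_1},\,A|x-\tilde x|^\tau\}\le Ck^{-s}|x-\tilde x|^{\tau(1-s/s_1)}.\qquad\square$$

**Lemma A.4** *For $s>1/2$, the box $\mathcal B$ lies in the convex hull of points $v_0,\dots,v_q$ with*
$$|[v_k,u]|\le C_2\qquad\text{for all }k\text{ and all }u\in\mathcal B.\tag{A.2}$$
*Suppose also that (i) $q_-=0$, or (ii) $s>1$, or (iii) $s>1-\gamma_1/2$ and $q_+\ge q_-^{\gamma_1}$ for some $0<\gamma_1<1$. Then the points can be chosen so that, in addition,*
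$$[v_k,v_l]\ge-C_2\qquad\text{for all }k,l.\tag{A.3}$$
*The constant $C_2$ depends only on $s$ and $\gamma_1$.*

**Proof of Lemma A.4.** Suppose that $\mathcal B\subset\sum_{k=1}^q[-1,1]\,b_k$ for vectors $b_k$. Given weights $\beta_k>0$ with sum $\beta$, put
$$v_0=-\sum_kb_k,\qquad v_k=v_0+2\beta\, b_k/\beta_k.$$
A point $\sum c_kb_k$ with $|c_k|\le1$ is a convex combination of these, with weight $(1+c_k)\beta_k/(2\beta)$ on $v_k$ for $k\ge1$. If
$$|[b_k,u]|\le3\beta_k\qquad\text{for all }u\in\mathcal B\cup\{v_0\},\tag{A.4}$$
then $|[v_k,u]|\le9\beta$ on $\mathcal B$. If also $[b_k,b_l]\ge-\beta_k\beta_l$ for all $k,l$, then $[v_k,v_l]\ge-15\beta-4\beta^2$. It remains to find such vectors and weights with $\beta$ bounded.

For (A.2) alone, and in case (i), use the vectors $k^{-s}e_k^\pm$ with weights $k^{-2s}$. In case (ii), use the same vectors with weights $k^{-s}$.

In case (iii), several negative directions share one positive direction. This extends the one-to-one pairing in [6]. For $k\le q_-$ let $j(k)=\lceil k^{\gamma_1}\rceil$, which is at most $q_+$. For $j\le q_+$ put
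$$S_j=\sum_{k:\,j(k)=j}k^{-s},\qquad r_j=j^{-s}+S_j.$$
Use the vectors $k^{-s}(e_k^-+e_{j(k)}^+)$ with weights $k^{-s}r_{j(k)}$, and the vectors $r_je_j^+$ with weights $r_j^2$. We check four things.

- The parallelepiped contains $\mathcal B$. After the negative coordinates are matched, the remaining coefficient of $e_j^+$ is at most $r_j$ in absolute value.
- All products $[b_k,b_l]$ are non-negative, including those with $k=l$.
- Every $u\in\mathcal B\cup\{v_0\}$ has $|[u,e_k^-]|\le k^{-s}\le r_{j(k)}$ and $|[u,e_j^+]|\le2r_j$. This gives (A.4).
- The sum $S_j$ has at most $Cj^{1/\gamma_1-1}$ terms, each at most $Cj^{-s/\gamma_1}$. Since $(1-s)/\gamma_1-1<-1/2$, we get $\beta\le2\sum_jr_j^2\le C$. $\square$

We now prove Lemma A.1. We run the construction once for each claim and take the largest $K_0$. Fix $1/2<s<(1+\kappa)/2$. For the claim with $\kappa+\gamma>1$, take $s>1$ if $\gamma=0$. If $\gamma>0$, take $s>1-\gamma_1/2$ for some $0<\gamma_1<\gamma$.

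**Step 1: constants.** Let $w=\min f$, $\eta=w/16$ and $c_0=\eta^2w/2$. Make the following choices in order.

1. Choose $0<\epsilon<1$ with $(4C_1+1)C_2\epsilon\le c_0/2$.
2. Choose a continuous partition of unity $\phi_1,\dots,\phi_{M-1}$ on $\mathcal X$, whose supports are non-empty and have diameter at most $h$, where $C_1h^{\tau_1}\le\epsilon/2$. Put $\phi_0=1$ and $\delta=\epsilon/(32MC_1)$.
3. Choose continuous $g_0,\dots,g_{M-1}$ with $\|T_{\mu_\infty}g_a-\phi_a-4\delta\|_\infty\le\delta$. Universality allows this, because each $f(\cdot,\tilde x)$ is a uniform limit of functions $T_{\mu_\infty}g$.
4. Put $\Gamma=\max_a\|g_a\|_\infty$ and $\nu=c_0/(4+8\Gamma\sqrt M)$.
5. Choose $K_0$ so that, for $K\ge K_0$ and $q=K-M$, we have $Aq^{-\tau}\le\min\{w/2,\ \delta/\Gamma,\ \nu^2\delta^2\}$. When $\gamma_1$ is used, require also $K^\gamma-M\ge K^{\gamma_1}$.

The last requirement gives case (iii) of Lemma A.4 whenever $K-m\ge K^\gamma$.

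For $\mu=\mu_n$, take $n$ so large that $\|T_{\mu_n}g_a-T_{\mu_\infty}g_a\|_\infty\le\delta$ for all $a$, and that $\mathcal S$ meets the support of each $\phi_a$. This is possible by weak convergence and the uniform continuity of $f$. For either measure, pick $\bar x_a\in\mathcal S$ in the support of $\phi_a$, for $a\ge1$.

**Step 2: exchanging the last $M$ coordinates.** Write $u_K(x)=(u(x),\bar u(x))$, where $u=u_q$ and $\bar u(x)\in\mathbb R^M$. Then
$$\|\bar u(x)\|\le\nu\delta,\qquad w/2\le[u(x),u(\tilde x)]\le2.$$
Index $\mathbb R^M$ by $0,\dots,M-1$, with standard basis $e_a$. Define linear maps $\Psi:\mathbb R^q\to\mathbb R^M$ and $\Lambda:\mathbb R^q\times\mathbb R^M\to\mathbb R^K$ by
$$(\Psi\sigma)_a=\int g_a(\tilde x)\,[\sigma,u(\tilde x)]\,d\mu(\tilde x),\qquad\Lambda(\sigma,\zeta)=\big(\sigma,\ \nu(\zeta-\Psi\sigma)\big).$$
Put $\zeta(x)=\Psi u(x)+\bar u(x)/\nu$. Then
$$u_K(x)=\Lambda(u(x),\zeta(x)).\tag{A.5}$$
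Since $|f-f_q|\le\delta/\Gamma$, the number $(\Psi u(x))_a$ is within $\delta$ of $T_\mu g_a(x)$. Hence $\zeta_a(x)$ is within $4\delta$ of $\phi_a(x)+4\delta$, that is,
$$0\le\zeta_a(x)-\phi_a(x)\le8\delta.\tag{A.6}$$

**Step 3: the cone.** Let $\ell_0=\eta u(\bar x_1)$, and let $\ell_a=u(\bar x_a)-\ell_0$ for $a\ge1$. These vectors lie in $2C_1\mathcal B$. By Lemma A.3 and (A.6),
$$u(x)-\sum_{a\ge0}\zeta_a(x)\ell_a=\sum_{a\ge1}\phi_a(x)\big(u(x)-u(\bar x_a)\big)-\sum_{a\ge0}\big(\zeta_a(x)-\phi_a(x)\big)\ell_a\ \in\ \epsilon\mathcal B.$$
As $\zeta_0(x)\ge1$, Lemma A.4 lets us write this vector as $\epsilon\zeta_0(x)\sum_{k=0}^q\omega_k(x)v_k$ with convex weights $\omega_k(x)$. Therefore
$$(u(x),\zeta(x))=\sum_{a=1}^{M-1}\zeta_a(x)\,(\ell_a,e_a)+\sum_{k=0}^q\zeta_0(x)\omega_k(x)\,(\ell_0+\epsilon v_k,e_0).$$
This is a non-negative combination of exactly $(M-1)+(q+1)=K$ fixed vectors. Let $\hat v_1,\dots,\hat v_K$ be their images under $\Lambda$. By (A.5),
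$$u_K(x)=\sum_{k=1}^Kz_k(x)\hat v_k,\qquad z_k(x)\ge0.\tag{A.7}$$

**Step 4: positivity.** From $w/2\le[u(x),u(\tilde x)]\le2$ we get, for $a,b\ge1$,
$$[\ell_a,\ell_b]\ge w/4,\quad[\ell_a,u(x)]\ge w/4,\quad[\ell_a,\ell_0]\ge\eta w/4,\quad[\ell_0,u(x)]\ge\eta w/2,\quad[\ell_0,\ell_0]\ge c_0.$$
All these bounds are at least $c_0$.

Let $\sigma_k\in\mathbb R^q$ be the first part of $\hat v_k$, so that $\sigma_k$ is some $\ell_a$ or some $\ell_0+\epsilon v_i$. By (A.2) and the choice of $\epsilon$, we have $c_0/2\le[\sigma_k,u(x)]\le2$. So $\|\Psi\sigma_k\|\le2\Gamma\sqrt M$, and the last $M$ coordinates of $\hat v_k$ have norm at most $c_0/4$. It follows that $[\hat v_k,u_K(\tilde x)]\ge c_0/4$. By (A.7),
$$f_K(x,\tilde x)=\sum_{k=1}^Kz_k(x)\,[\hat v_k,u_K(\tilde x)],$$
so $f_K$ has non-negative rank $K$.

Under the conditions for solvability, (A.3) holds as well. Then
$$[\sigma_k,\sigma_l]\ge c_0-4C_1C_2\epsilon-C_2\epsilon^2\ge c_0/2.$$
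Thus $P(k,l):=[\hat v_k,\hat v_l]\ge c_0/4$, and (A.7) gives $f_K(x,\tilde x)=z(x)'Pz(\tilde x)$. $\square$

### A.2 Proof of Lemma A.2

The interpolation argument below is of a standard kind; see [5, 14] on the uniform convergence of such expansions. We need bounds that are also uniform over the measures $\mu_n$.

Fix $\beta>0$ and $d_1>d$. We claim that for all $g\in C^\beta(\mathcal X)$ and $0<h\le1$,
$$\sup_{\mathcal S}|g|\le C\big(h^{-d_1/2}\|g\|_{L^2(\mu)}+h^\beta\|g\|_{C^\beta}\big).\tag{A.8}$$
It suffices to treat dyadic $h$. Call a dyadic cube $Q$ of side $h$ *good* if $\frac12\int_Q\psi^2dx\le\int_Q\psi^2d\mu\le2\int_Q\psi^2dx$ for all polynomials $\psi$ of degree less than $\beta$. On a good cube, $\mu(Q)\le2h^d$, and a Taylor polynomial $\psi$ of $g$ satisfies
$$\sup_Q|g-\psi|\le Ch^\beta\|g\|_{C^\beta},\qquad\sup_Q|\psi|\le Ch^{-d/2}\Big(\int_Q\psi^2d\mu\Big)^{1/2}.$$
The triangle inequality gives (A.8) on $Q$. For $\mu_\infty$, all cubes are good.

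For $\mu_n$, (A.8) is trivial if $h^{-d_1}\ge n$. The remaining scales have at most $2n$ cubes in total, and satisfy $nh^d\ge n^{1-d/d_1}$. Products of two $L^2(Q)$-orthonormal polynomials have size and variance at most $Ch^{-d}$. By Bernstein's concentration inequality, each cube fails to be good with probability at most $C\exp(-cnh^d)$. The Borel–Cantelli lemma proves the claim for all large $n$.

Let $0<t\le1$, and let $g$ be a unit vector in $\mathrm{span}\{\xi_k:|\lambda_k|\ge t\}$. Write $g=T_\mu g_0$ with $g_0$ in the same span. This formula extends $g$ to $\mathcal X$.

- In the first case of the lemma, $\|g_0\|_{L^2(\mu)}\le1/t$ gives $\|g\|_{C^\alpha}\le C/t$. Define $d_1$ by $\kappa=\alpha/d_1-1/2$, and take $\beta=\alpha$ and $h=t^{1/(\alpha+d_1/2)}$.
- In the semi-definite case, we may assume $\alpha\le1$. We have $\int g_0T_\mu g_0\,d\mu\le1/t$. The Cauchy–Schwarz inequality for $f$ gives $g^2\le1/t$ and
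$$|g(x)-g(\tilde x)|^2\le\big(f(x,x)-2f(x,\tilde x)+f(\tilde x,\tilde x)\big)/t.$$
So $\|g\|_{C^{\alpha/2}}\le Ct^{-1/2}$. Define $d_1$ by $\kappa=\alpha/d_1$, and take $\beta=\alpha/2$ and $h=t^{1/(\alpha+d_1)}$.

In both cases (A.8) gives $g^2(x)\le Ct^{-1/(1+\kappa)}$ on $\mathcal S$. Maximizing over $g$,
$$\sum_{|\lambda_k|\ge t}\xi_k^2(x)\le Ct^{-1/(1+\kappa)}.$$
Integrating gives $|\lambda_N|\le CN^{-1-\kappa}$. Summing over dyadic ranges of $|\lambda_k|$ gives
$$\sum_{|\lambda_k|\le t}y_k^2(x)\le Ct^{\kappa/(1+\kappa)}.$$
These two bounds prove (A.1), and (C2) follows by using coordinate subspaces.

Finally, take $t=|x-\tilde x|^{\min(\alpha,1)}$. By Bessel's inequality,
$$\|y(x)-y(\tilde x)\|^2\le t^{-1}\|f(x,\cdot)-f(\tilde x,\cdot)\|^2_{L^2(\mu)}+Ct^{\kappa/(1+\kappa)}\le Ct^{\kappa/(1+\kappa)}.$$
This proves (C1). $\square$

## B Proof of Theorems 2.2 and 2.3(c)

From now on $\mu=\mu_\infty$ unless stated otherwise. If $f_K=z'Pz$, comparing ranks shows that $z_1,\dots,z_K$ form a basis of $V_K$. So $P$ is symmetric, nonsingular, and has $K-m$ positive eigenvalues. After rescaling, each $z_a$ is a probability density, and then $\sum_{a,b}P(a,b)=\iint f_K$.

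The first lemma makes quantitative the trace obstruction noted in [6] for $m>K/2$.

**Lemma B.1** *Let $E\subset V_K$ be spanned by $D$ of the $\xi_k$, each with $\lambda_k\le-\lambda<0$. Suppose the projection on $E$ of every probability density in $V_K$ has norm at most $R$. If $f_K$ is solvable, then*
$$\lambda D^2\le(K-m)\,R^2\iint f_K.$$

**Proof of Lemma B.1.** Let $\Delta$ be the diagonal matrix of row sums of $P$, and let $S=\Delta^{-1/2}P\Delta^{-1/2}$. Write $S=S_+-S_-$ for its spectral positive and negative parts. The matrix $S$ is similar to a stochastic matrix and has non-negative trace. Hence $\mathrm{tr}\,S_-\le\mathrm{tr}\,S_+\le K-m$.

Define $F\in\mathbb R^{K,D}$ by $F(a,k)=\Delta(a,a)^{1/2}\int z_a\xi_k$ for $\xi_k\in E$. Then $\|F\|_F^2\le R^2\iint f_K$. Also, $F'SF$ is diagonal with entries $\lambda_k$, so $F'S_-F\succeq\lambda I_D$. All $D$ singular values of $S_-^{1/2}F$ are therefore at least $\sqrt\lambda$, while their sum is at most $\|S_-^{1/2}\|_F\|F\|_F$. $\square$

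Let $\varphi_l$, $l\in\{0,1,\dots\}^d$, be the tensor products of the functions $1,\sqrt2\cos\pi x,\sqrt2\cos2\pi x,\dots$. They are orthonormal, satisfy $\varphi_l^2\le2^d$, and span a dense subspace of $C(\mathcal X)$. We use Bernstein's derivative inequality: a cosine polynomial $g$ of degree less than $k$ in each variable has $\|g\|_{C^\alpha}\le Ck^\alpha\|g\|_\infty$.

The next lemma gives subspaces with no concentrated densities, an idea due to Kashin [10].

**Lemma B.2** *Let $T$ be spanned by $D$ of the $\varphi_l$ with $l\in\{0,\dots,k-1\}^d$, where $k\ge2$. There is a subspace $E\subset T$ of dimension $\lceil D/2\rceil$ with the following property. If the projection on $T$ of a probability density lies in $E$, then its squared norm is at most $C\log k$.*

**Proof of Lemma B.2.** The case $D=1$ is trivial. Let $\varphi(x)\in\mathbb R^D$ list the $D$ cosines. The projection of any density lies in $\mathcal C=\mathrm{conv}\{\pm\varphi(x)\}$. The low-$M^*$ estimate of Milman and of Pajor and Tomczak-Jaegermann [15, Theorem 9.4.2] gives, for $1\le r<D$, a subspace $E$ of codimension $r$ with
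$$\mathrm{diam}(\mathcal C\cap E)\le Cr^{-1/2}\,\mathbb E\sup_{v\in\mathcal C}G'v,\qquad G\sim N(0,I_D).$$
By the derivative inequality, $\sup_x|G'\varphi(x)|$ is at most twice the maximum over a grid of $Ck^d$ points. Each value is Gaussian with variance at most $2^dD$, so the expectation is at most $C\sqrt{D\log k}$. Take $r=\lfloor D/2\rfloor$. $\square$

**The construction.** Fix $b>\alpha/d+1/2$. The Rudin–Shapiro signs [13] satisfy $|\sum_{l<k}\varepsilon_le^{il\theta}|\le\sqrt{2k}$ when $k$ is a power of $2$. For a multi-index, put $\varepsilon_l=\varepsilon_{l_1}\cdots\varepsilon_{l_d}$.

Take powers of two $1=k_0<k_1<\cdots$, and put $N_j=k_j^d$. We choose each $k_j$ sufficiently large given the earlier ones, and in particular $N_{j-1}\le\log N_j$. Let
$$L_j=\{0,\dots,k_j-1\}^d\setminus\{0,\dots,k_{j-1}-1\}^d,\qquad H_j(x,\tilde x)=\sum_{l\in L_j}\varepsilon_l\varphi_l(x)\varphi_l(\tilde x).$$
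The kernel $H_j$ is a difference of two products of one-dimensional sums. The identity $2\cos s\cos t=\cos(s-t)+\cos(s+t)$ therefore gives $\|H_j\|_\infty\le C\sqrt{N_j}$.

Let $T_j^\pm=\mathrm{span}\{\varphi_l:l\in L_j,\ \varepsilon_l=\pm1\}$. Their dimensions differ by $|\int H_j(x,x)dx|\le C\sqrt{N_j}$, so both are at least $N_j/3$. Take any orthonormal bases of $T_j^+$ and $T_j^-$. List their union in any order as $\xi_{j,1},\xi_{j,2},\dots$, with corresponding signs $\sigma_{j,i}$. Define
$$f(x,\tilde x)=\frac12+\sum_{j\ge1}N_j^{-b}\sum_i\sigma_{j,i}\Big(1+\frac1{iN_j}\Big)\xi_{j,i}(x)\xi_{j,i}(\tilde x).$$

Since $\sum_i\xi_{j,i}^2\le2^dN_j$, the inner sum differs from $H_j$ by at most $2^d$. So term $j$ has $C^\alpha$ norm at most $CN_j^{\alpha/d+1/2-b}$. This gives $f\in C^\alpha$ and $1/4\le f\le3/4$. Every $\varphi_l$ lies in the range of the operator, so $f$ is universal. The absolute eigenvalues decrease strictly in the listed order.

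**Proof of Theorem 2.2.** Take $\max\{1,\alpha/d+1/2\}<b<2-\gamma$. For every $K$,
$$|f_K-1/2|\le\sum_j2^{d+1}N_j^{1-b}\le1/4.$$
Let $E_j\subset T_j^-$ be given by Lemma B.2. In block $j$, list a basis of $E_j$ first, then a basis of $T_j^+$, then the rest. Let
$$K=N_{j-1}+\dim E_j+\lceil N_j^\gamma\rceil.$$
Then $K^\gamma\le K-m\le N_j^\gamma+1+\log N_j$. Every function in $V_K$ has its projection on $T_j^-$ in $E_j$. If $f_K$ were solvable, Lemma B.1 would give
$$N_j^{-b}(N_j/6)^2\le CN_j^\gamma\log^2N_j.$$
This is false for large $j$, because $2-b>\gamma$. $\square$

**Proof of Theorem 2.3(c).** Take $\alpha/d+1/2<b<1$. List $T_j^+$ first, and let $K=N_{j-1}+\dim T_j^+$, so that $m\le N_{j-1}\le K/2$.

Let $G_j$ be the projection kernel onto the $\varphi_l$ with $l\in\{0,\dots,k_j-1\}^d$. The projection kernel onto $T_j^+$ is $(G_j-G_{j-1}+H_j)/2$. Hence $f_K=N_j^{-b}G_j/2+O(1)$. At $x=(3/(2k_j-1),0,\dots,0)$, the formula for the Dirichlet kernel gives
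$$G_j(x,0)=-\frac{(2k_j-1)^{d-1}}{\sin\big(3\pi/(4k_j-2)\big)}\le-\frac{2N_j}{3\pi}.$$
Since $b<1$, the value $f_K(x,0)$ is negative for large $j$. $\square$

## C Proof of Theorem 2.5

Consider part (a). Put $a=\alpha/d>1$, and let $p(K)$ be the number of positive values among $\lambda_1,\dots,\lambda_K$. When positive eigenvalues are scarce, they cannot cancel much of the negative part, and we can improve (C2).

**Lemma C.1** *If $p(K)\le CK^\theta$ for all $K$, where $0<\theta\le1/2$, then (C2) holds with $\kappa=a-\theta$.*

We first deduce part (a). Let $\gamma^*=\limsup_K\log p(K)/\log K$.

- If $\gamma^*\ge1/2$, choose $\max\{0,3/2-a\}<\gamma<1/2$. Then $p(K)\ge K^\gamma$ infinitely often, and Theorem 2.1 applies.
- If $\gamma^*<1/2$, choose $0\le\gamma\le\gamma^*<\theta\le1/2$ with $\theta-\gamma<a-1$, and with $\gamma<\gamma^*$ unless $\gamma^*=0$. Again $p(K)\ge K^\gamma$ infinitely often. Lemma A.2 gives (C1), and Lemma C.1 gives (C2) with $\kappa+\gamma>1$. So Lemma A.1 applies.

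**Proof of Lemma C.1.** The points $y(x)$ are bounded. So it suffices to find, for each $N$, subspaces of dimension at most $CN$ with squared distance at most $CN^{\theta-a}$.

Put $p_0=p(N^2)\le CN^{2\theta}\le CN$. Since $a/2<a-1/2$, (A.1) gives
$$\sum_{k>N^2}y_k^2(x)\le CN^{-a}.\tag{C.1}$$
This settles $u_q^+$, using the first $p_0$ positive coordinates.

For $u_q^-$, let $\mathcal I$ be piecewise tensor Lagrange interpolation of degree $\lceil\alpha\rceil$ on a grid of $\lceil N^{1/d}\rceil^d$ cubes. It has at most $CN$ nodes, and
$$\|\mathcal Ig\|_\infty\le C\|g\|_\infty,\qquad\|g-\mathcal Ig\|_\infty\le CN^{-a}\|g\|_{C^\alpha}.$$
Let $r=y-\mathcal Iy$ and $R(x,\tilde x)=[r(x),r(\tilde x)]$. The kernel $R$ is $f$ with $1-\mathcal I$ applied in both variables, so $|R|\le CN^{-a}$.

Write $R=R_1+R_2-R_-$. These are the Gram kernels of three groups of coordinates of $r$: the positive ones with index at most $N^2$, the other positive ones, and the negative ones. Then $\mathrm{rank}\,R_1\le p_0$, and $R_2(x,x)\le CN^{-a}$ by (C.1).

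Let $\chi$ be any finitely supported probability measure on $\mathcal X$, and view the kernels as operators on $L^2(\chi)$. Let $Q$ be the projection on the null space of $R_1$. Since $I-Q$ has rank at most $p_0$,
$$\mathrm{tr}(QR_-)=\mathrm{tr}(QR_2)-\mathrm{tr}\,R+\mathrm{tr}((I-Q)R)\le CN^{-a}(1+\sqrt{p_0})\le CN^{\theta-a}.$$
So the eigenvalues of $R_-$ beyond the $p_0$ largest sum to at most $CN^{\theta-a}$.

Let $\bar r(x)$ consist of the negative coordinates of $r(x)$ with index at most $q$. Its Gram kernel is dominated by $R_-$, so the same eigenvalue bound holds for $\int\bar r\bar r'd\chi$. That is,
$$\min_{0\preceq H\preceq I,\ \mathrm{tr}H\le p_0}\ \int\bar r'(I-H)\bar r\,d\chi\le CN^{\theta-a}.$$
By the minimax theorem, a single such $H$ satisfies $\bar r(x)'(I-H)\bar r(x)\le CN^{\theta-a}$ for all $x$. (This link between widths and eigenvalue tails goes back to [4].)

The eigenvectors of $H$ with eigenvalue at least $1/2$ span a space of dimension at most $2p_0$. Its squared distance to each $\bar r(x)$ is at most $2CN^{\theta-a}$. Adding the vectors $u_q^-$ at the interpolation nodes gives the required subspace. $\square$

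Consider part (b). Take $1+\alpha/d<b<2$ and $k_j=2^j$, and define $N_j,L_j$ as in Section B. Let $T_j=\mathrm{span}\{\varphi_l:l\in L_j\}$. Split it orthogonally as $E_j\oplus F_j$, with $E_j$ from Lemma B.2. List orthonormal bases of
$$E_1,\ E_2,\ F_1,\ E_3,\ F_2,\ E_4,\ F_3,\ \dots$$
as $\xi_2,\xi_3,\dots$. For a small $c_*>0$, put
$$f(x,\tilde x)=\frac12-c_*\sum_{k\ge2}k^{-b}\xi_k(x)\xi_k(\tilde x).$$

The basis vectors of $T_j$ have indices between $cN_j$ and $N_{j+1}$. Any subset of them contributes a kernel of $C^\alpha$ norm at most $Cc_*N_j^{1+\alpha/d-b}$. These bounds are summable, so $f\in C^\alpha$ and $1/4\le f_K\le3/4$ for all $K$. As before, $f$ is universal.

Given a large $K$, let $j$ be the largest index with $E_j\subset V_K$. Since $F_j$ is listed after $E_{j+1}$, it is orthogonal to $V_K$. Also $K-m=1$. If $f_K$ is solvable, Lemmas B.1 and B.2 give
$$c_*N_{j+1}^{-b}(N_j/4)^2\le C\log N_j.$$
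As $b<2$, this bounds $j$, and hence $K$. $\square$

## D Proof of Proposition 2.1 and Theorem 3.1(b)

Consider Proposition 2.1. The stated properties of $f$ can be read from its Fourier series. Suppose $K\ge3$ and $f_K=z'Pz$, where the $z_a$ are probability densities. Their Fourier coefficients satisfy $\hat z_a(2)=\hat z_a(3)=0$.

The Toeplitz matrix $(\hat z_a(i-j))_{1\le i,j\le4}$ is therefore tridiagonal, and it is positive semi-definite. Its smallest eigenvalue is $1-2|\hat z_a(1)|\cos(\pi/5)$, so $|\hat z_a(1)|^2<0.39$. Since the entries of $P$ sum to $1/2$,
$$0.2=\iint f_K(x,\tilde x)e^{-2\pi i(x-\tilde x)}dx\,d\tilde x=\sum_{a,b}P(a,b)\hat z_a(1)\overline{\hat z_b(1)}<0.195,$$
a contradiction. $\square$

Consider Theorem 3.1(b). We use the convergence theorem for the Nyström method [1], which applies to a continuous kernel and quadrature rules that converge on all continuous functions. It says that nonzero eigenvalues converge with their multiplicities, and that normalized eigenfunctions of simple nonzero eigenvalues converge uniformly up to sign. So almost surely, for $k\le K$, the eigenpairs of $T_{\mu_n}$ satisfy $\lambda_k^{(n)}\to\lambda_k$ and $\xi_k^{(n)}\to\xi_k$ uniformly.

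Suppose $\Omega_{n,K}=Z_nP_nZ_n'$ with non-negative factors for infinitely many $n$. Scale the columns of $Z_n$ to have mean $1$. Column $a$ equals $\sum_kB_n(a,k)\xi_k^{(n)}$ on the sample, where $|B_n(a,k)|\le\|\xi_k^{(n)}\|_\infty$. The entries of $P_n$ sum to at most $1$, and $B_n'P_nB_n=\mathrm{diag}(\lambda_1^{(n)},\dots,\lambda_K^{(n)})$.

Along a subsequence, $(B_n,P_n)\to(B,P)$. The function $z=B(\xi_1,\dots,\xi_K)'$ is non-negative on the dense set $\{x_i\}$, and hence on $\mathcal X$. Also $f_K=z'Pz$. This contradicts the assumption that $f_K$ is not solvable. $\square$
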